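# Exact Rates of Chaos for Noiseless Mean-Field Learning from Any Initial Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide two-layer networks, attention layers and particle samplers are systems of $N$ interacting particles, and their mean-field analysis treats any $k$ particles as nearly independent. With Brownian noise in the dynamics, the error of this approximation is $O(k^2/N^2)$ in KL divergence. Many learning algorithms have no such noise, and the known entropy bounds then give only $O(k/N)$. We determine the worst-case Hellinger error of smooth mean-field dynamics on a fixed time interval, up to constants, for every initial density $p$ and all $k\le N$. It is an explicit function of the Fourier transform of $\sqrt p$. The squared error is $O(k^2/N^2)$ exactly when $\sqrt p$ has two square-integrable derivatives. For uniform initialization it has order $\min(1,k/\sqrt N)$. For Gaussian initialization we also prove the rate $O(k^2/N^2)$ in KL divergence, with a constant that is valid at every noise level, including zero.

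## 1 Introduction

Mean-field limits are a standard way to analyze neural network training (Mei et al., 2018; Chizat & Bach, 2018), token dynamics in transformers (Geshkovski et al., 2025) and Stein variational gradient descent (SVGD; Liu & Wang, 2016). They rest on *propagation of chaos* (Sznitman, 1991): the joint law of $k$ out of $N$ particles is close to a product. Closeness in KL divergence or Hellinger distance is a strong form of this property, since it means that no statistical test can detect the interaction.

For stochastic dynamics the optimal rate is known. Lacker (2023) obtained $O(k^2/N^2)$ in KL divergence, using the smoothing effect of nondegenerate noise. For deterministic dynamics, the entropy method of Jabin & Wang (2016; 2018) gives $O(k/N)$ when the limiting density has a well-behaved logarithmic gradient. This leaves open whether the faster rate needs noise. It also leaves out uniform initialization (Glorot & Bengio, 2010), whose density is discontinuous.

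We settle both cases for smooth interactions. Smoothness of the initial density can replace noise, and we identify exactly how much is needed. Table 1 lists three consequences.

| Initial coordinates | Worst-case squared Hellinger error | Tends to zero exactly when |
|---|---|---|
| Gaussian | $k^2/N^2$ | $k=o(N)$ |
| Laplace | $k/N^{3/2}+k^2/N^2$ | $k=o(N)$ |
| Uniform or truncated Gaussian | $\min(1,k/\sqrt N)$ | $k=o(\sqrt N)$ |

*Table 1. Matching upper and lower bounds in fixed dimension.*

The upper bound treats the remaining $N-k$ particles as a random field that deforms the $k$ observed ones. The first-order effect of this deformation averages out. The lower bound shows that a common random translation already produces the largest possible second-order effect.

## 2 Mean-Field Learning Dynamics

### 2.1 Particle Systems and Their Limits

Particle $i$ has an initial position $Z_i\in\mathbb R^d$ with density $p$ and a frozen label $A_i$ with law $\alpha$. All these variables are independent. Labels are optional, and can represent untrained random weights. The positions follow

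$$\dot X^i_t=B(t,A_i,X^i_t,h^N_t),\qquad h^N_t=\frac1N\sum_{j=1}^N\psi(t,A_j,X^j_t),\qquad X^i_0=Z_i. \tag{1}$$

The *field* $h^N_t$ lies in a separable Hilbert space $\mathbb V$. For a network, it is the function that the network computes. We rescale time to $[0,1]$ and assume that $B$ and $\psi$ are smooth with a constant $L$ (Appendix A).

The limiting particle solves

$$\dot{\bar X}_t=B(t,A,\bar X_t,\bar h_t),\qquad \bar h_t=\mathbb E\,\psi(t,A,\bar X_t),\qquad \bar X_0\sim p.$$

Let $\mu$ be the law of $(A,\bar X_1)$, and let $P_{N,k}$ be the law of $(A_i,X^i_1)_{i\le k}$.

### 2.2 Chaos with and without Noise

The Hellinger distance $H$ is the $L^2$ distance between square roots of densities. It dominates total variation, and $H^2\le D_{\rm KL}$. We study

$$R_p(N,k)=\sup H^2(P_{N,k},\mu^{\otimes k}),$$

where the supremum is over all systems (1) with a fixed constant $L\ge3$.

Additive noise is a special case of (1). If particle $i$ receives noise $\sigma\,dw^i_t$, put the path $w^i$ in its label and use $X^i_t-\sigma w^i_t$ as its position. This does not change $L$. Our upper bounds therefore hold for noisy systems, with constants independent of $\sigma$.

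## 3 Relationship between Initialization and the Rate of Chaos

### 3.1 The Exact Hellinger Rate

Put $g=\sqrt p$, and let $\hat g$ be its unitary Fourier transform. Then $|\hat g|^2$ is a probability density. For a random frequency $\zeta$ with this density, define

$$\omega_1^2=\mathbb E\min\Big(1,\frac{|\zeta|^2}N\Big),\qquad \omega_2^2=\mathbb E\min\Big(1,\frac{|\zeta|^4}{N^2}\Big).$$

These measure the first- and second-order smoothness of $g$ at the scale $\delta=N^{-1/2}$. They satisfy $\omega_1^2\le\omega_2\le\omega_1\le1$.

**Theorem 3.1** (Proof in Appendices C and D). *There are $c,C>0$, depending only on $d$ and $L$, such that for every density $p$ and all $1\le k\le N$,*

$$c\min\{1,\;k\omega_2^2+k^2\omega_1^4\}\;\le\; R_p(N,k)\;\le\; C\min\Big\{1,\;k\omega_2^2+k^2\omega_1^4+\frac{k^2}{N^2}\Big\}.$$

Since $N\omega_1^2\ge\mathbb E\min(1,|\zeta|^2)>0$, the two sides match for each fixed $p$. The term $k\omega_2^2$ reflects the distortion of each particle's own law, and $k^2\omega_1^4$ reflects correlations between pairs.

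**Corollary 3.2** (Proof in Appendix D.3). *Fix a density $p$.*

1. *Along a sequence $k=k_N$, we have $R_p(N,k)\to0$ if and only if $k\omega_1^2\to0$.*
2. *This holds for every $k=o(N)$ if and only if $\nabla\sqrt p\in L^2$, that is, $p$ has finite Fisher information.*
3. *We have $R_p(N,k)=O(k^2/N^2)$, uniformly in $k\le N$, if and only if $\nabla^2\sqrt p\in L^2$.*

Thus one derivative decides how many particles look independent, and a second derivative decides whether the fast rate holds.

### 3.2 The Sharp KL Rate

KL divergence is also sensitive to tails. A bounded Hessian of the log-density is enough to control them.

**Theorem 3.3** (Proof in Appendix E). *Let $p=e^{-U}$, where $U\in C^2$ and $\|\nabla^2U\|_{\rm op}\le\Lambda$. For every system (1) and all $1\le k\le N$,*

$$D_{\rm KL}(P_{N,k}\,\|\,\mu^{\otimes k})\le C(d,L,\Lambda)\,\frac{k^2}{N^2}.$$

Convexity of $U$ is not required. Theorem 3.1 shows that this order is optimal for every such $p$.

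### 3.3 Initialization on a Box

For uniform and truncated Gaussian initializations, the worst-case rate occurs in every system whose fluctuations move the boundary of the support.

Consider a system without labels, and a test particle that feels $h^N$ without contributing to it. Start it at $z_0$, run it to time 1, and undo the limiting flow. Appendix F shows that $\sqrt N$ times its displacement in any fixed direction is asymptotically Gaussian.

**Theorem 3.4** (Proof in Appendix F). *Let $p$ be supported on a box and bounded away from zero on it. Suppose that for some $z_0$ in the relative interior of a face, the limiting displacement normal to that face has positive variance. Then there is $c>0$, depending on $p$ and the system, such that for all large $N$ and all $1\le k\le N$,*

$$H^2(P_{N,k},\mu^{\otimes k})\ge c\min(1,k/\sqrt N),\qquad D_{\rm KL}(P_{N,k}\,\|\,\mu^{\otimes k})=\infty .$$

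## 4 Second-Order Expansion of Square-Root Densities

This section states the two estimates behind the upper bound. Call the first $k$ particles *tagged*.

### 4.1 Averaging over the Other Particles

For a continuous path $\eta$ in $\mathbb V$, let $x_t(a,z;\eta)$ solve $\dot x=B(t,a,x,\bar h_t+\eta_t)$ from $z$. Suppressing labels where possible, write

$$\Phi_\eta(z)=x_1(a,z;\eta),\qquad \Psi(a,z;\eta)_t=\psi(t,a,x_t(a,z;\eta)).$$

Let $\Psi_i(\eta)=\Psi(A_i,Z_i;\eta)$, and let $\bar\Psi(\eta)$ be the mean of $\Psi$ under $\alpha\otimes p$. The fluctuation $\xi=h^N-\bar h$ solves the first equation below. Define the *cavity fluctuation* $\theta$ by the second:

$$\bar h+\xi=\frac1N\sum_{i\le N}\Psi_i(\xi),\qquad \bar h+\theta=\frac1N\sum_{j>k}\Psi_j(\theta)+\frac kN\bar\Psi(\theta). \tag{2}$$

The path $\theta$ is independent of the tagged labels and initial positions.

For now, start the tagged particles from a smoother density $u^2$. The other particles, $\bar h$ and $\bar\Psi$ are unchanged. Here $u$ is positive and $C^2$, with $L^2$ norms $\|u\|=1$ and $\|u-g\|\le k^{-1/2}$. Assume that the following are finite:

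$$J_1=1+\|\nabla u\|^2,\quad J_2=1+\|\nabla^2u\|^2+\big\||\nabla u|^2/u\big\|^2,\quad \rho=\frac{kJ_1+\sqrt{kJ_2}}N .$$

For $i\le k$, set $Y_i=\Phi_0^{-1}\Phi_\xi(Z_i)$ and $Y_i^\circ=\Phi_0^{-1}\Phi_\theta(Z_i)$. Thus $Y_i$ is the final position with the limiting flow undone.

**Proposition 4.1** (Proof in Appendix C.1). *The law of $(A_i,Y_i^\circ)_{i\le k}$ is within Hellinger distance $C\rho$ of $(\alpha\otimes u^2)^{\otimes k}$.*

A first-order estimate for fixed $\theta$ would give only $\sqrt\rho$. The gain comes from averaging: $\theta$ has size $N^{-1/2}$, but its mean has size $1/N$.

### 4.2 Feedback from the Tagged Particles

**Proposition 4.2** (Proof in Appendix C.2). *There is $c_0(d,L)>0$ such that, for $k\le c_0N$, the laws of $(A_i,Y_i)_{i\le k}$ and $(A_i,Y_i^\circ)_{i\le k}$ are within Hellinger distance $C\rho$.*

Here a first-order estimate suffices, because $\xi-\theta$ has size $\sqrt k/N$. Neither proposition needs smoothness of the untagged particles' density. We can therefore smooth just $k$ initial positions, which yields the sharp bound for arbitrary $p$.

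## 5 Related Work

The closest results are those of Lacker (2023) and Jabin & Wang (2016; 2018). Sharp chaos for noisy systems has since been extended to long times (Lacker & Le Flem, 2023) and to stronger divergences (Hess-Childs & Rowan, 2023; Zhang, 2026). Lacker and Jabin & Wang allow much rougher interactions than we do. To our knowledge, neither a $k^2/N^2$ entropy bound for general smooth deterministic dynamics nor the dependence of the optimal rate on $p$ was known.

Deterministic mean-field limits in weak metrics go back to Braun & Hepp (1977) and Dobrushin (1979). Duerinckx (2021) obtains sharp orders for correlations in negative Sobolev norms. In machine learning, Glasgow & Bruna (2026) prove weak chaos uniformly in time for shallow networks, and Chen et al. (2026) bound finite-context errors for transformers. Such estimates do not control Hellinger distance or KL divergence.

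Our proofs use several classical ideas. These are the cavity method (Mézard et al., 1987), expansions of square-root densities (Le Cam, 1986), Hellinger analysis of irregular location families (Ibragimov & Has'minskii, 1981), and first-order cancellation in mixtures (Ingster & Suslina, 2003). Lemma B.4 is the integration by parts behind an inequality of Lions & Villani (1995). Our passage from Hellinger distance to KL divergence is in the spirit of Wong & Shen (1995).

## 6 Examples

### 6.1 Learning Dynamics

In these examples $\psi$ is bounded, so the field stays in the closed convex hull of its range. We may cut $B$ off smoothly away from that set to meet Appendix A.

**Two-layer networks.** Let $\mathbb V$ be $L^2$ of the data distribution, let $\psi(x)$ be the function computed by a neuron with weights $x$, and let $y$ be the target. Gradient flow on the squared loss has $B(x,h)=-\langle h-y,\nabla\psi(x)\rangle$. It suffices that neurons are bounded, with four bounded continuous weight derivatives. This covers tanh networks with bounded inputs and both layers trained, provided the outer weights start in a bounded set. Indeed, the loss decreases, so these weights stay bounded on $[0,1]$ and can be truncated.

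**Attention.** Let tokens enter softmax attention through $n(x)=x/\sqrt{1+|x|^2}$, with query, key and value matrices $Q,K,V$. Write $e^{q\cdot r}=\langle f(q),f(r)\rangle$, where $f(r)=(r^{\otimes m}/\sqrt{m!})_{m\ge0}$. Take $\psi=(f(Kn),f(Kn)\otimes Vn)$. The attention output is a ratio of linear functions of the field, with denominator bounded away from zero.

**SVGD.** Take a Gaussian kernel $\kappa$ and a target $e^{-V}$, where $V$ has bounded continuous derivatives of orders one to three. Use $\psi(x)=\nabla_x\kappa(\cdot,x)-\kappa(\cdot,x)\nabla V(x)$ in the vector-valued kernel space, and $B(x,h)=h(x)$.

### 6.2 Initial Densities

If the initial coordinates are independent, so are the coordinates of $\zeta$. Table 1 follows from three computations.

For a Gaussian, $\zeta$ is Gaussian, so $\omega_1^2\asymp\omega_2\asymp1/N$. For a standard Laplace coordinate, $|\hat g(\zeta)|^2\propto(1+4\zeta^2)^{-2}$, so $\omega_1^2\asymp1/N$ and $\omega_2^2\asymp N^{-3/2}$. For a uniform or centered truncated Gaussian coordinate on $[-b,b]$, integration by parts gives $\hat g(\zeta)=c\sin(b\zeta)/\zeta+O(\zeta^{-2})$ with $c\ne0$. Hence $\omega_1^2\asymp\omega_2^2\asymp N^{-1/2}$.

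For an instance of Theorem 3.4, take linear neurons fitted to the target zero: $\dot X^i=-N^{-1}\sum_jX^j$, with $Z_i$ uniform on $[-1,1]$. Positions stay in $[-2,2]$, so $\psi(x)=x$ can be truncated. Every displacement equals $-(1-e^{-1})N^{-1}\sum_jZ_j$, which satisfies the variance condition.

## 7 Conclusion

For smooth mean-field learning, the first two moduli of smoothness of $\sqrt p$ determine the worst-case Hellinger rate of chaos. Gaussian initialization achieves the rate of noisy dynamics without any noise, whereas uniform initialization in general supports only $o(\sqrt N)$ nearly independent particles. Our constants depend on the dimension and the time horizon. The results do not cover singular interactions.

## References

- Braun, W. and Hepp, K. The Vlasov dynamics and its fluctuations in the 1/N limit of interacting classical particles. *Commun. Math. Phys.*, 1977.
- Chen, S., Lin, Z., Liu, K., and Rigollet, P. Propagation of chaos in contextual flow maps. arXiv:2605.16747, 2026.
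- Chizat, L. and Bach, F. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
- Dobrushin, R. Vlasov equations. *Funct. Anal. Appl.*, 1979.
- Duerinckx, M. On the size of chaos via Glauber calculus in the classical mean-field dynamics. *Commun. Math. Phys.*, 2021.
- Geshkovski, B., Letrouit, C., Polyanskiy, Y., and Rigollet, P. A mathematical perspective on Transformers. *Bull. Amer. Math. Soc.*, 2025.
- Glasgow, M. and Bruna, J. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010, 2026.
- Glorot, X. and Bengio, Y. Understanding the difficulty of training deep feedforward neural networks. *AISTATS*, 2010.
- Hess-Childs, E. and Rowan, K. Higher-order propagation of chaos in $L^2$ for interacting diffusions. arXiv preprint, 2023.
- Ibragimov, I. and Has'minskii, R. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
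- Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.
- Jabin, P.-E. and Wang, Z. Mean field limit and propagation of chaos for Vlasov systems with bounded forces. *J. Funct. Anal.*, 2016.
- Jabin, P.-E. and Wang, Z. Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels. *Invent. Math.*, 2018.
- Lacker, D. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. *Probab. Math. Phys.*, 2023.
- Lacker, D. and Le Flem, L. Sharp uniform-in-time propagation of chaos. *Probab. Theory Relat. Fields*, 2023.
- Le Cam, L. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
- Lions, P.-L. and Villani, C. Régularité optimale de racines carrées. *C. R. Acad. Sci. Paris*, 1995.
- Liu, Q. and Wang, D. Stein variational gradient descent: a general purpose Bayesian inference algorithm. *NeurIPS*, 2016.
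- Mei, S., Montanari, A., and Nguyen, P.-M. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.
- Mézard, M., Parisi, G., and Virasoro, M. *Spin Glass Theory and Beyond*. World Scientific, 1987.
- Sznitman, A.-S. Topics in propagation of chaos. *École d'Été de Probabilités de Saint-Flour XIX*, 1991.
- Wong, W. H. and Shen, X. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 1995.
- Zhang, M. S. Sharp propagation of chaos in Rényi divergence. arXiv:2601.10076, 2026.

## Appendix A. Assumptions

**Assumption A.1.** The maps $B$ and $\psi$ are jointly measurable, and:

1. For each label, $B$ is $C^3$ in $(x,h)$ and $\psi$ is $C^2$ in $x$. The maps and these derivatives are continuous in $(t,x,h)$.
2. All these derivatives of positive order are bounded by $L$.
3. $\mathbb E\sup_{t,x}\|\psi(t,A,x)\|^{16}\le L^{16}$.

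We write $\|\cdot\|$ for Hilbert norms and $\|\cdot\|_q$ for $L^q$ norms of random variables. Paths carry the norm of $\mathbb L=L^2([0,1];\mathbb V)$. Unless stated otherwise, constants depend only on $d$ and $L$.

We use the standard facts that $H^2$ is jointly convex, is subadditive over products, and cannot increase under a Markov kernel. We also use the Marcinkiewicz–Zygmund inequality: independent centered Hilbert-valued variables satisfy

$$\Big\|\sum_{i\le n}V_i\Big\|_q\le C_q\sqrt n\,\max_i\|V_i\|_q,\qquad q\ge2. \tag{3}$$

## Appendix B. Flows, Fields and Scores

For continuous paths $\vartheta$ and $\eta$, define

$$K^\vartheta(z;\eta)=\Phi_\vartheta^{-1}\Phi_{\vartheta+\eta}(z),\qquad G=K^0 .$$

Each $K^\vartheta(\cdot\,;\eta)$ is an orientation-preserving diffeomorphism, and is the identity at $\eta=0$. Inverses always refer to the space variable.

**Lemma B.1.** *Take a derivative in $(z,\eta)$ of total order one, two or three, with order $j\le2$ in $\eta$, in directions $\eta_1,\dots,\eta_j$. For each of $x_t$, $K^\vartheta$ and $(K^\vartheta)^{-1}$, it is bounded by $C\prod_{l\le j}\|\eta_l\|$, uniformly in all arguments. Moreover,*

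$$\|\Psi(\eta)_t-\Psi(\eta')_t\|\le C\int_0^t\|\eta_s-\eta'_s\|\,ds. \tag{4}$$

*Proof.* ODE solutions depend in a $C^3$ way on the initial point and on the continuous path $\eta$. Each derivative of $x_t$ solves a linear ODE with coefficient bounded by $L$. Its forcing is bounded by a sum of products of lower-order derivatives and at most two factors $\|\eta_l(t)\|$. Induction, Cauchy–Schwarz in time and Grönwall's inequality give the bounds for $x_t$. The first-order equation also gives (4). The same argument for the backward flow treats $\Phi_\eta^{-1}$, and the chain rule finishes the proof. ∎

By (4), Picard iteration gives unique solutions of (2); the same argument constructs $\bar h$. We will repeatedly use this form of Grönwall's inequality:

$$\|\eta_t\|\le\|e_t\|+C\int_0^t\|\eta_s\|\,ds\ \text{ for all }t\quad\Longrightarrow\quad\|\eta\|\le C'\|e\|. \tag{5}$$

**Lemma B.2.** *For $0\le k\le N$:*

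1. *$\|\theta\|_{16}\le C\delta$ and $\|\mathbb E\theta\|\le C/N$.*
2. *$\xi$ is a $C^1$ function of the initial positions, with $\|\partial_{z_i}\xi\|\le C/N$.*
3. *$\|\xi-\theta\|\le CN^{-1}\big\|\sum_{i\le k}(\Psi_i(\theta)-\bar\Psi(\theta))\big\|$. In the setting of Section 4, $\|\xi-\theta\|_8\le C\sqrt k/N$ conditionally on the untagged data.*

*Proof.* Let $e=N^{-1}\sum_{j>k}(\Psi_j(0)-\bar h)$. It is centered, since $\bar\Psi(0)=\bar h$. Equations (2), (4) and (5) give $\|\theta\|\le C\|e\|$, and (3) gives the moment bound.

Let $D_j$ be the derivative of $\Psi_j$ at zero, and let $\bar D=\mathbb ED_j$. The map $\eta\mapsto(D_j\eta)_t$ is bounded and factors through $\mathbb R^d$. Hence $D_j$ has Hilbert–Schmidt norm at most $C$ on $\mathbb L$. Taylor expansion of (2) gives

$$(I-\bar D)\theta=e+\frac1N\sum_{j>k}(D_j-\bar D)\theta+O(\|\theta\|^2). \tag{6}$$

The last two terms have expected norm $O(1/N)$, by Cauchy–Schwarz and (3) in the Hilbert–Schmidt norm. By (4), the Neumann series of $\bar D$ converges, so $I-\bar D$ has an inverse of norm at most $C$. Taking expectations proves part 1.

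Differentiability in part 2 follows from (1). Moving $z_i$ by $v$ changes the right side of the first equation in (2) by at most $C|v|/N$, so (5) gives the bound.

For part 3, subtract the two equations in (2) and apply (4) and (5). Given the untagged data, the summands are independent with bounded eighth moments. Each has mean of norm at most $L\int|u^2-p|\le2L/\sqrt k$. Now apply (3). ∎

For $K=K^\vartheta$, define the linear map

$$W(y;\eta)=D_\eta K\big(K^{-1}(y;\eta);\eta\big):\mathbb L\to\mathbb R^d .$$

By Lemma B.1, $W$ and $\partial_yW$ are bounded and Lipschitz in $\eta$. Define the score $M^\vartheta(a,y)\in\mathbb L$ by

$$\langle M^\vartheta,\eta\rangle=\nabla\log u(y)\cdot W(y;0)\eta+\tfrac12\operatorname{div}_y\big(W(y;0)\eta\big).$$

Put $\mathbf M^\vartheta=\sum_{i\le k}M^\vartheta(A_i,Z_i)$ and $m_i=1+|\nabla\log u(Z_i)|$.

**Lemma B.3.** *Fix $\vartheta$. Under $(\alpha\otimes u^2)^{\otimes k}$, the summands of $\mathbf M^\vartheta$ are centered, and*

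$$\|\mathbf M^\vartheta\|_4^2\le CN\rho,\qquad \Big\|\sum_{i\le k}m_i\Big\|_4^2\le CkN\rho .$$

*Proof.* We have $2u^2\langle M^\vartheta,\eta\rangle=\operatorname{div}(u^2W\eta)$. This integrates to zero, since the vector field and its derivatives are integrable. Also $\|M^\vartheta(A_i,Z_i)\|\le Cm_i$, with $\mathbb Em_i^2\le CJ_1$ and $\mathbb Em_i^4\le CJ_2$. Expanding the powers bounds both $\mathbb E\|\mathbf M^\vartheta\|^4$ and $\mathbb E(\sum m_i^2)^2$ by $C(kJ_2+k^2J_1^2)$. Finally, $(\sum m_i)^2\le k\sum m_i^2$. ∎

**Lemma B.4.** *Let $f>0$ be $C^2$ on $\mathbb R$, with $f'$, $f''$ and $f'^2/f$ in $L^2$. Then*

$$\|f'^2/f\|\le3\|f''\|,\qquad \|f''\|\le\|f''+f'^2/f\| .$$

*Proof.* The function $f'^3/f$ and its derivative are integrable, so the derivative integrates to zero. This gives $\|f'^2/f\|^2=3\langle f'',f'^2/f\rangle$. Cauchy–Schwarz yields the first claim. Nonnegativity of the inner product yields the second. ∎

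## Appendix C. The Upper Bound

### C.1 Proof of Proposition 4.1

Fix $\theta$. For $s\in[0,1]$, let

$$\Gamma_s=G(\cdot\,;s\theta)^{-1},\qquad \ell_s=\log\det\partial_y\Gamma_s,\qquad u_s=(u\circ\Gamma_s)\,e^{\ell_s/2}.$$

Each $u_s$ is a unit vector in $L^2(\alpha\otimes dy)$. Given $\theta$, the pairs $(A_i,Y_i^\circ)$ are independent with density $u_1^2$.

Lemma B.1 gives $|\partial_s^j\Gamma_s|+|\partial_s^j\ell_s|\le C\|\theta\|^j$ for $j=1,2$. Differentiating $u_s$ and changing variables,

$$\|\partial_su_s\|\le C\sqrt{J_1}\,\|\theta\|,\qquad\|\partial_s^2u_s\|\le C\sqrt{J_2}\,\|\theta\|^2,\qquad \partial_su_s|_{s=0}=-u\langle M^0,\theta\rangle .$$

Because $\|u_s\|=1$, we have $\langle u_s,\partial_su_s\rangle=0$ and $\langle u_s,\partial_s^2u_s\rangle=-\|\partial_su_s\|^2$ for almost every $s$.

Let $\mathbf u_s=u_s^{\otimes k}$. In $\partial_s^2\mathbf u_s$, the terms with one twice-differentiated factor have a sum of squared norm at most $k\|\partial_s^2u_s\|^2+k^2\|\partial_su_s\|^4$. The other terms are orthogonal for distinct unordered pairs of factors. Therefore

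$$\|\partial_s^2\mathbf u_s\|\le\sqrt k\,\|\partial_s^2u_s\|+3k\|\partial_su_s\|^2\le CN\rho\,\|\theta\|^2 .$$

Taylor's formula gives

$$\mathbf u_1=\mathbf u_0\big(1-\langle\mathbf M^0,\theta\rangle\big)+r,\qquad\|r\|\le CN\rho\,\|\theta\|^2 .$$

The square root of the unconditional density is $(\mathbb E_\theta\mathbf u_1^2)^{1/2}$. The triangle inequality in $L^2$ of $\theta$, followed by $|\sqrt x-1|\le|x-1|$, gives the pointwise bound

$$\big|(\mathbb E_\theta\mathbf u_1^2)^{1/2}-\mathbf u_0\big|\le(\mathbb E_\theta r^2)^{1/2}+\mathbf u_0\Big(2\|\mathbf M^0\|\,\|\mathbb E\theta\|+\|\mathbf M^0\|^2\,\mathbb E\|\theta\|^2\Big).$$

By Lemmas B.2 and B.3 and $N\rho\ge1$, every term on the right has $L^2$ norm at most $C\rho$. ∎

### C.2 Proof of Proposition 4.2

Condition on the untagged data, which fixes $\theta$. Write $K=K^\theta$, and regard $\Delta=\xi-\theta$ as a function of the tagged data. For fixed labels, define a map on $\mathbb R^{dk}$ by

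$$F_s(z)_i=K(z_i;s\Delta(z)),\qquad s\in[0,1].$$

Then $Y_i=G(F_1(Z)_i;\theta)$ and $Y_i^\circ=G(Z_i;\theta)$. By convexity and data processing, it suffices to bound the conditional distance between $(A,F_1(Z))$ and $(A,Z)$.

*Invertibility.* The equation $F_s(z)=y$ reads $z_i=K^{-1}(y_i;s\Delta(z))$. By Lemmas B.1 and B.2, its right side is $Ck/N$-Lipschitz in $z$ for the norm $\sum_i|z_i|$. For small $c_0$ this constant is at most $1/2$. So $F_s$ is a bijection, and its inverse is $C$-Lipschitz in that norm. Its Jacobian is

$$DF_s=\operatorname{diag}_i\big(\partial_zK(z_i;s\Delta)\big)\,(I+\Xi), \tag{7}$$

where every $d\times d$ block of $\Xi$ is $O(1/N)$. After decreasing $c_0$, we have $\|\Xi\|_{\rm op}\le1/2$. Thus $F_s$ is an orientation-preserving $C^1$ diffeomorphism.

Put $\Delta_s=\Delta\circ F_s^{-1}$. If $y=F_s(z)$, then $|y_i-z_i|\le C\|\Delta(z)\|$, so $\|\Delta(y)-\Delta(z)\|\le C(k/N)\|\Delta(z)\|$. For small $c_0$ we conclude that

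$$\|\Delta_s(y)\|\le2\|\Delta(y)\|,\qquad\|\partial_{y_i}\Delta_s\|\le C/N. \tag{8}$$

*Length of the path.* The maps $F_s$ are the flow of the $C^1$ vector field

$$w_s(y)_i=W(y_i;s\Delta_s(y))\,\Delta_s(y).$$

Let $V_s=(u^{\otimes k}\circ F_s)\sqrt{\det DF_s}$. By a change of variables, the distance to be bounded equals $\|V_1-V_0\|$. Liouville's formula and another change of variables give

$$\|\partial_sV_s\|=\Big\|\sum_{i\le k}\Big(\nabla\log u(Z_i)\cdot w_s(Z)_i+\tfrac12\operatorname{div}_iw_s(Z)_i\Big)\Big\|_2 ,$$

where $(A,Z)$ has law $(\alpha\otimes u^2)^{\otimes k}$.

By (8), derivatives that fall on $\Delta_s$ contribute $O((1+\|\Delta\|)k/N)$. In the remaining terms, replace the argument $s\Delta_s$ of $W$ and $\partial_yW$ by zero. The sum becomes

$$\langle\mathbf M^\theta,\Delta_s\rangle+O\Big(\|\Delta\|^2\sum_{i\le k}m_i\Big)+O\Big((1+\|\Delta\|)\frac kN\Big).$$

Hölder's inequality, (8), and Lemmas B.2 and B.3 bound its $L^2$ norm by

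$$C\Big(\sqrt{N\rho}\,\frac{\sqrt k}N+\frac k{N^2}\sqrt{kN\rho}+\frac kN\Big)\le C\rho ,$$

using $k\le N\rho$ and $k\le N$. Integrating over $s$ proves the claim. ∎

### C.3 Proof of the Upper Bound in Theorem 3.1

Since $H^2\le2$, we may assume $k\le c_0N$ and $\sqrt k\,\omega_2\le1/2$. Let $\tilde g=g*\varphi$, where $\varphi$ is the density of $\mathcal N(0,\delta^2I)$. This function is positive and smooth. Plancherel's theorem gives

$$\|\tilde g-g\|\le\omega_2,\qquad\delta\|\nabla\tilde g\|\le\omega_1,\qquad\delta^2\|\nabla^2\tilde g\|\le\omega_2 .$$

By Cauchy–Schwarz, $|\nabla\tilde g|^2/\tilde g\le g*(|\nabla\varphi|^2/\varphi)$, which is in $L^2$. Lemma B.4 therefore applies on almost every coordinate line, and gives $\big\||\nabla\tilde g|^2/\tilde g\big\|\le CN\omega_2$.

Take $u=\tilde g/\|\tilde g\|$. Then $\|\tilde g\|\ge1/2$, so

$$\|u-g\|\le2\omega_2\le k^{-1/2},\qquad\rho\le C\big(k/N+k\omega_1^2+\sqrt k\,\omega_2\big).$$

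The bijection $(a,x)\mapsto(a,\Phi_0^{-1}x)$ sends $\mu$ to $\alpha\otimes p$, and sends $(A_i,X_1^i)$ to $(A_i,Y_i)$. Replacing $p$ by $u^2$ for the tagged particles changes their joint output law by at most $2\sqrt k\,\omega_2$ in Hellinger distance. The same bound holds for the reference product. Propositions 4.1 and 4.2 now give

$$H(P_{N,k},\mu^{\otimes k})\le4\sqrt k\,\omega_2+C\rho .\qquad∎$$

## Appendix D. The Lower Bound

Take standard Gaussian labels, $\psi=a$, and $B=hv$ with $|v|\le1$. Assumption A.1 holds with $L=3$. The limiting particle does not move, while

$$X_1^i=Z_i+\delta Sv,$$

where $S$ is standard Gaussian and independent of the $Z_i$. We discard the labels, which can only decrease $H$. The choice of $v$ may depend on $p$, $N$ and $k$.

Put $g_s=g(\cdot-\delta sv)$. The law of $k$ positions is $Q_v^k=\mathbb E(g_S^2)^{\otimes k}$.

### D.1 One Particle

**Lemma D.1.** *There is $v$ with $|v|\le1$ and $H(Q_v^1,p)\ge c\,\omega_2$.*

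*Proof.* Let $D=\sup_{|v|\le1}H(Q_v^1,p)$. Fix a coordinate direction $e_l$, and let $q_\tau$ be the density of $Q^1_{\sqrt\tau e_l}$. Let $w$ be the probability density on $[1/2,1]$ proportional to $(\tau-1/2)^2(1-\tau)^2$. It has $\int w'^2/w<\infty$.

Set $q=\int w(\tau)q_\tau\,d\tau$ and $f=\sqrt q$. Convexity gives $\|f-g\|\le D$, and hence $\|\sqrt{q_\tau}-f\|\le2D$.

The heat equation reads $\partial_\tau q_\tau=\frac{\delta^2}2\partial_l^2q_\tau$. Integrating by parts in $\tau$ and using $\int w'=0$,

$$\delta^2\partial_l^2q=-2\int w'(\tau)(q_\tau-q)\,d\tau .$$

Since $\int w(\sqrt{q_\tau}+f)^2d\tau\le4q$, Cauchy–Schwarz yields

$$\delta^4\int_{q>0}\frac{(\partial_l^2q)^2}q\le16\int\frac{w'^2}w\,\|\sqrt{q_\tau}-f\|^2\,d\tau\le CD^2 .$$

On almost every line parallel to $e_l$, the function $q$ is either zero or a Gaussian convolution of a nonzero finite measure. In the second case, Jensen's inequality shows that $q'^2/q$, $q'^4/q^3$ and $q''^2/q$ are integrable. So Lemma B.4 applies to $f$ on that line. As $q''/\sqrt q=2(f''+f'^2/f)$, it gives $\delta^2\|\partial_l^2f\|\le CD$. Therefore

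$$\big\|\min(1,\delta^2\zeta_l^2)\,\hat g\big\|\le\|g-f\|+\delta^2\|\partial_l^2f\|\le CD .$$

Summing over $l$ gives $\omega_2\le CD$. ∎

### D.2 Proof of the Lower Bound in Theorem 3.1

Let $k_0=\lceil\omega_1^{-2}\rceil$. The distance increases with $k$, and the claimed bound at $k_0$ is a positive constant. We may thus assume $k\le k_0$, so that $k\omega_1^2\le2$.

Define $\beta$ by $\hat\beta=-i\delta(v\cdot\zeta)\mathbf 1_{\{\delta|\zeta|\le1\}}\hat g$. Splitting frequencies at $\delta|\zeta|=1$ gives

$$\|\beta\|\le\omega_1,\qquad\|g_s-g-s\beta\|\le(2+s^2)\,\omega_2 . \tag{9}$$

For any statistic $T$, Cauchy–Schwarz gives

$$|\mathbb E_QT-\mathbb E_PT|\le H(P,Q)\Big(\sqrt{\mathbb E_PT^2}+\sqrt{\mathbb E_QT^2}\Big). \tag{10}$$

We apply this with $P=p^{\otimes k}$ and $Q=Q_v^k$.

Our statistics are built as follows. Given a density $q$ with $b=H(q,p)$, let $f=(\sqrt q-g)/(\sqrt q+g)$, with $0/0=0$. Then

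$$|f|\le1,\qquad\int f(q-p)=b^2,\qquad\|fg\|\le b,\qquad\|f\sqrt q\|\le b .$$

Put $\bar f=f-\int fp$, $m(s)=\int\bar fg_s^2$ and $\sigma(s)=\|\bar fg_s\|$. We have $\sigma(0)\le b$, and (9) gives

$$\sigma(s)\le\|fg_s\|+b,\qquad|m(s)|\le C(1+s^2)\,\omega_1\big(\|fg_s\|+b\big). \tag{11}$$

*The term $\sqrt k\,\omega_2$.* Take $v$ from Lemma D.1 and $q=\mathbb Eg_S^2$, so that $b\ge c\omega_2$. Since $\mathbb E\|fg_S\|^2\le b^2$, equation (9) implies $\|f\beta\|\le2b+C\omega_2\le Cb$. Applying (9) again gives $\|fg_s\|\le C(1+s^2)b$.

Let $T=\sum_{i\le k}\bar f(x_i)$. Then $\mathbb E_PT=0$, $\mathbb E_PT^2\le kb^2$ and $\mathbb E_QT=kb^2$. By (11),

$$\mathbb E_QT^2\le k\,\mathbb E\sigma(S)^2+k^2\,\mathbb Em(S)^2\le Ckb^2(1+k\omega_1^2)\le Ckb^2 .$$

Equation (10) gives $H(P,Q)\ge c\sqrt k\,\omega_2$.

*The term $k\omega_1^2$.* Let $\varepsilon=1/(40\sqrt d)$. If $k=1$ or $\omega_2>\varepsilon\omega_1$, the preceding bound already gives $H\ge ck\omega_1^2$. Assume that $k\ge2$ and $\omega_2\le\varepsilon\omega_1$.

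The values of $\|\beta\|^2$ for $v=e_1,\dots,e_d$ sum to at least $\omega_1^2-\omega_2^2$. Choose $v=e_l$ with $\|\beta\|\ge\omega_1/\sqrt{2d}$, and take $q=g_1^2$. By (9),

$$\frac{\omega_1}{2\sqrt d}\le b\le4\omega_1 .$$

If $|s-1|\le\varepsilon$, then $\|g_s-g_1\|=\|g_{s-1}-g\|\le4\varepsilon\omega_1\le b/5$. For these $s$,

$$|m(s)-m(1)|\le\|g_s-g_1\|\big(\|fg_s\|+\|fg_1\|\big)\le\frac b5\cdot\frac{11b}5 .$$

Since $m(1)=b^2$, it follows that $\mathbb Em(S)^2\ge c\omega_1^4$. For all $s$ we have $\|fg_s\|\le b+\|g_s-g\|$. Hence (9) and (11) give $\sigma(s)\le C(1+s^2)\omega_1$ and $|m(s)|\le C(1+s^2)^2\omega_1^2$.

Let $T=\sum_{i<j\le k}\bar f(x_i)\bar f(x_j)$. Then $\mathbb E_PT=0$, $\mathbb E_PT^2\le Ck^2\omega_1^4$ and $\mathbb E_QT\ge ck^2\omega_1^4$. Grouping pairs by their overlap,

$$\mathbb E_QT^2\le\mathbb E\big[k^2\sigma^4+k^3\sigma^2m^2+k^4m^4\big]\le Ck^2\omega_1^4 ,$$

where we used $k\omega_1^2\le2$. Equation (10) gives $H(P,Q)\ge ck\omega_1^2$. The larger of the two lower bounds proves the theorem. ∎

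### D.3 Proof of Corollary 3.2

Part 1 follows from Theorem 3.1, $\omega_2\le\omega_1$ and $\inf_NN\omega_1^2>0$. Monotone convergence gives

$$N\omega_1^2\uparrow\|\nabla g\|^2,\qquad N^2\omega_2^2\uparrow\|\nabla^2g\|^2,$$

where the limits may be infinite. If the first limit is finite, part 1 applies to every $k=o(N)$. Otherwise $k=\lceil\omega_1^{-2}\rceil$ is $o(N)$ and has $k\omega_1^2\ge1$. This proves part 2. In part 3, necessity follows by taking $k=1$. Sufficiency follows from $\omega_1^2\le\omega_2\le\|\nabla^2g\|/N$. ∎

## Appendix E. Proof of Theorem 3.3

Constants here may also depend on $\Lambda$. Integrating the inequality

$$p(z+v)\ge p(z)\exp\big(-v\cdot\nabla U(z)-\Lambda|v|^2/2\big)$$

gives $\mathbb Ee^{-v\cdot\nabla U(Z)}\le e^{\Lambda|v|^2/2}$. So $\nabla U(Z)$ has bounded moments of every fixed order. Since $\nabla^2g=g\,(\nabla U\nabla U^\top/4-\nabla^2U/2)$, Theorem 3.1 gives $H^2(P_{N,k},\mu^{\otimes k})\le Ck^2/N^2$.

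We use Section 4 with $u=g$. All particles now start from $p$, so Lemma B.2 with no tagged particles gives $\|\xi\|_{16}\le C\delta$.

*The case $k\le c_0N$.* Condition on the untagged data. By Appendix C.2, the map from the tagged $Z_i$ to $Y_i=G(Z_i;\xi)$ is a diffeomorphism. Its Jacobian has the form (7), with $\partial_zG(Z_i;\xi)$ on the diagonal. Moreover,

$$|\log\det(I+\Xi)|\le|\operatorname{tr}\Xi|+\|\Xi\|_F^2\le Ck/N .$$

The conditional log-likelihood ratio against $(\alpha\otimes p)^{\otimes k}$, evaluated at the sample, is therefore

$$\mathcal L=\sum_{i\le k}\Big(U(G(Z_i;\xi))-U(Z_i)-\log\det\partial_zG(Z_i;\xi)\Big)+O(k/N). \tag{12}$$

Lemma B.1 and the Hessian bound on $U$ give

$$\mathcal L=-2\langle\mathbf M^0,\xi\rangle+O\Big(\|\xi\|^2\sum_{i\le k}m_i\Big)+O(k/N).$$

By (3), $\|\mathbf M^0\|_8\le C\sqrt k$. Also $\|\sum m_i\|_8\le Ck$. Hölder's inequality yields

$$\|\mathcal L\|_4\le C\sqrt{k/N}. \tag{13}$$

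For all $x\ge0$,

$$x\log x-x+1\le8(\sqrt x-1)^2+x(\log_+x)^4 .$$

Indeed, the left side is at most $(x-1)^2$ for $x\le e$, and at most $x\log x$ for $x\ge e$. Apply this to the unconditional likelihood ratio, which is the average of the conditional ones. The function $x(\log_+x)^4$ is convex, so Jensen's inequality gives

$$D_{\rm KL}(P_{N,k}\,\|\,\mu^{\otimes k})\le8H^2(P_{N,k},\mu^{\otimes k})+\mathbb E\mathcal L^4\le Ck^2/N^2 .$$

*The case $k>c_0N$.* By data processing, it suffices to bound the divergence for $k=N$ by a constant. The full flow (1) is a diffeomorphism. Its vector field has divergence $\sum_i\operatorname{div}_xB(t,A_i,X^i_t,h^N_t)+O(1)$, because each of the $N$ derivatives through $h^N$ contributes $O(1/N)$. Liouville's formula then gives (12) with $k=N$. The derivation of (13) is unchanged, so the KL divergence equals $\mathbb E\mathcal L\le C$. ∎

## Appendix F. Proof of Theorem 3.4

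Constants here may depend on $p$ and the system. Let $\nu$ be the outer normal at $z_0$, and put $\lambda(\eta)=\nu\cdot D_\eta G(z_0;0)\eta$. The test particle's normal displacement is $\lambda(\xi)+O(\|\xi\|^2)$.

By (6), $\lambda(\theta)$ equals $\lambda((I-\bar D)^{-1}e)$ up to an error of mean absolute value $O(1/N)$. The central limit theorem gives

$$\sqrt N\,\lambda(\theta)\Rightarrow\mathcal N(0,s^2),\qquad s^2=\operatorname{Var}\lambda\big((I-\bar D)^{-1}\Psi(Z;0)\big),$$

along any sequence with $0\le k\le\sqrt N$. The case $k=0$ identifies $s^2$ as the variance in the hypothesis, so $s^2>0$.

Together with Lemma B.2, this gives constants $b,c>0$ such that the event

$$\mathcal E=\{\lambda(\theta)\ge2\delta,\ \|\theta\|\le b\delta\}$$

has probability at least $c$ for large $N$. It is independent of the tagged initial positions.

Without labels, $\psi$ is bounded, so Lemma B.2 gives $\|\xi-\theta\|\le Ck/N$. Suppose $k\le c_1\sqrt N$. On $\mathcal E$, every $z$ with $|z-z_0|\le r$ satisfies

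$$\nu\cdot(G(z;\xi)-z)\ge2\delta-Crb\delta-Cb^2\delta^2-Cc_1\delta\ge\delta ,$$

provided $r$ and $c_1$ are small constants and $N$ is large.

Each tagged particle starts within $r$ of $z_0$, and at distance less than $\delta$ from the face, with probability at least $c\delta$. On $\mathcal E$, such a particle has $Y_i$ outside the box. Hence some $Y_i$ leaves the box with probability at least $ck\delta$. This event has probability zero under $p^{\otimes k}$. So $H^2\ge ck/\sqrt N$, and the KL divergence is infinite. For larger $k$, both claims follow by marginalization. ∎
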